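# The Dimension of Deadlock in Safe Stabilization using Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how small the set of deadlocked initial states can be made when a continuous controller must stabilize a control affine system inside a compact safe set given by a control barrier function. We consider strongly accessible, locally stabilizable systems with $n$ states in which every safe state can be steered safely toward the origin. Over all continuous controllers, including dynamic, time-varying and learning-based ones, the least Hausdorff dimension of the deadlock set is an integer $n-\kappa$. Here $\kappa-1$ is the least dimension of a noncontractible sphere of safe trajectories from a single state to the origin. If there is no such sphere of dimension below $n$, deadlock can be removed entirely. A smooth feedback with $n$ internal states attains the minimum. We also show that, when the linearization is stabilizable, a static gradient policy achieves dimension at most $n-1+\delta$ for any $\delta>0$. An example shows that $\delta$ cannot be dropped.

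## 1. Introduction

A control barrier function (CBF) [1] can make almost any nominal policy safe, but the safe system may fail to reach its goal. The familiar case is a robot that stops behind an obstacle. Cohen and Belta [2] introduced a safeguarding controller, built from the gradient of a barrier, that can be added to a reinforcement learning policy. In their simulations a safeguarded linear quadratic regulator deadlocks, while the safeguarded learning policy escapes. They attribute this to the learning policy being a dynamic, time-varying feedback. Their observation raises a basic question: how much deadlock can continuous feedback remove, if arbitrary memory, time variation and learning are allowed?

In this paper we answer that question with an exact formula. The safeguarding controller identifies the safe trajectories from a state $x$ with a vector space of inputs. Those that reach the origin form an open subset $\mathcal P_x$. If $\kappa-1<n$ is the least dimension of a noncontractible sphere in any $\mathcal P_x$, then

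$$\min_{\text{continuous controllers}}\ \dim_H(\text{deadlock set})=n-\kappa .$$

The integer $\kappa$ accounts both for obstacles and for obstructions created by the drift.

**Related work.** Topological obstructions to global stabilization by continuous feedback are classical [3], and have been studied for safety [4] and for dynamic feedback [5]. CBF-based quadratic programs can create stable undesired equilibria [6]. Baryshnikov [7] bounds the homology of the set on which a stabilizing feedback must be discontinuous, in terms of the topology of the state space.

On the positive side, navigation functions [8] confine deadlock to the stable manifolds of finitely many critical points, but they require full actuation. Rifford [9] constructs smooth almost globally stabilizing feedbacks for driftless systems. Density functions [10] certify that a deadlock set has measure zero. Smooth feedbacks that are nearly optimal in $L^p$ are constructed in [11] under a Lyapunov hypothesis. Stabilization of an entire safe set is obtained in [12] from a compatible pair of Lyapunov and barrier functions. Discontinuous feedback avoids the obstructions [13] and is outside the scope of this paper. Homotopy of control trajectories is studied in [14, 15]. We know of no earlier result that determines the smallest possible deadlock set for general nonlinear systems, or that relates its size to spaces of trajectories.

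**Contributions.** First, we prove that every continuous controller has a deadlock set of positive $(n-\kappa)$-dimensional measure, with a finite-time version of this bound (Theorem 1). Second, we construct a smooth dynamic feedback that attains dimension $n-\kappa$ (Theorem 2). This also gives a necessary and sufficient condition for safe stabilization without deadlock (Corollary 1). Third, we show that static policies of the form used in [2] achieve dimension at most $n-1+\delta$ for underactuated systems with drift (Theorem 3). When $\kappa=1$, as with planar obstacles, memory therefore does not lower the infimum. Finally, we compute $\kappa$ for driftless systems and give a system for which bounded gains cannot attain the minimum.

**Notation.** Gradients are row vectors. The Euclidean and maximum norms are $\|\cdot\|$ and $|\cdot|_\infty$, and $\mathcal B_r(x)$ is a closed Euclidean ball. The closed unit disc of dimension $j$ is $\mathbb D^j$, and its boundary is $\mathbb S^{j-1}$. Hausdorff measure and dimension are $\mathcal H^s$ and $\dim_H$. The letter $C$ denotes positive constants that may change between occurrences.

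## 2. Preliminaries and Problem Formulation

Consider the system

$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m, \tag{1}$$

with safe set $\mathcal C=\{h\ge0\}$, and write $X=\{h>0\}$. The functions $f,g,h$ are smooth, with $f(0)=0$ and $h(0)>0$. Inputs are locally square integrable.

**Assumption 1.** The set $\mathcal C$ is compact. Whenever $h(x)=0$ and $\nabla h(x)g(x)=0$, we have $\nabla h(x)f(x)>0$.

**Assumption 2.**

1. Some smooth feedback, either static or 1-periodic in time, makes the origin locally asymptotically stable.
2. Every $x\in X$ can be steered within $X$ into any neighborhood of the origin.

**Assumption 3.** The columns $g_i$ of $g$, together with their iterated Lie brackets with $f,g_1,\dots,g_m$, span $\mathbb R^n$ at every point of $X$.

**Remark 1.** Assumption 1 is the strict CBF condition, and it implies $X=\mathrm{Int}(\mathcal C)$. Unlike the standing assumption of [2], it allows $\nabla h\,g$ to vanish on the boundary. Assumption 2 says that the task is feasible near the origin and from each state separately. Assumption 3 is the strong accessibility rank condition. It is not used in either of our controller constructions.

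We define controllers by their behavior, so that the lower bound does not depend on an architecture.

**Definition 1.** A *continuous controller* assigns to each $x\in X$ an input $u_x$, with trajectory $\xi(t;x)$, such that:

1. $\xi(t;x)\in X$ for all $t\ge0$;
2. $x\mapsto u_x$ is continuous into $L^2([0,T])$ for every $T$;
3. $\sup_{t\ge0}\|\xi(t;x)\|\to0$ as $x\to0$.

Its *deadlock set* $\mathcal Z$ consists of the points of $X$ that have no neighborhood on which $\xi(t;\cdot)\to0$ uniformly as $t\to\infty$.

The definition covers every safe and stable locally Lipschitz feedback, static or dynamic, whose internal state has a fixed initial value. It covers adaptive and actor-critic laws of this kind for each realization of their probing signals. Suppose that every trajectory that comes close enough to the origin then converges at a uniform rate, as happens for static stabilizers. Then $\mathcal Z$ is exactly the set of initial states that fail to converge.

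**Problem 1.** Find the least value of $\dim_H\mathcal Z$ over all continuous controllers, and a controller that attains it.

## 3. Safe Plans and the Obstruction Degree

Following [2], define the recentered barrier and the safeguarding controller

$$B(x)=\Big(\frac1{h(x)}-\frac1{h(0)}\Big)^2,\qquad k_b(x)=-c_b\,g(x)^T\nabla B(x)^T,$$

where $c_b>0$. Then $\nabla B=-\beta\nabla h$ for a function $\beta$ that tends to $+\infty$ at $\partial\mathcal C$. The first lemma extends the safety property of $k_b$ to Assumption 1 and to square integrable inputs.

**Lemma 1.** *Let Assumption 1 hold, and let $k(x,t)$ be smooth with $\|k\|\le M$ on $\mathcal C$. For every input $v$, the control $u=k+k_b+v$ keeps solutions in $X$ for all future time. If $v=0$, all solutions enter a compact forward invariant set $\mathcal K\subset X$ within a common time. This set contains the origin and depends on $k$ only through $M$.*

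*Proof.* By compactness there are $\mu,M_0>0$ with $\nabla hf+M_0\|\nabla hg\|^2\ge2\mu$ near $\partial\mathcal C$. Also $M\|\nabla hg\|\le\mu+M^2\|\nabla hg\|^2/(4\mu)$. Since $\beta\to\infty$, there is $h_0\in(0,h(0))$ such that

$$\nabla hf-M\|\nabla hg\|+\tfrac12c_b\beta\|\nabla hg\|^2\ge\mu\qquad\text{where }0<h\le h_0 .$$

In this region,

$$\dot B\le-\beta\mu-\tfrac12c_b\beta^2\|\nabla hg\|^2+\beta\|\nabla hg\|\|v\|\le\frac{\|v\|^2}{2c_b}.$$

Elsewhere $B$ is bounded. Hence $B$ stays bounded on bounded time intervals. If $v=0$, then $\dot h\ge\mu$ in the same region, and we take $\mathcal K=\{h\ge h_0\}$. ∎

Under Assumptions 1 and 2, use a cutoff to choose a smooth 1-periodic $k$ such that the *baseline* $k_0=k+k_b$ equals the local stabilizer near the origin. Fix an open ball $\mathcal O\subset X$ of radius $2\rho$ about the origin from which baseline trajectories converge uniformly, whatever their starting time. Let $y(t;x,v)$ solve

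$$\dot y=f(y)+g(y)\big(k_0(y,t)+v(t)\big),\qquad y(0)=x. \tag{2}$$

By Lemma 1, every $v$ gives a safe trajectory. Conversely, every safe trajectory of (1) solves (2) with $v=u-k_0$.

Let $\mathcal U_T=L^2([0,T];\mathbb R^m)$, with inputs extended by zero. The set of *plans* at $x$ is

$$\mathcal P_x=\Big\{v\in\bigcup_T\mathcal U_T:\ y(t;x,v)\to0\text{ as }t\to\infty\Big\}.$$

It is nonempty by Assumption 2. An input $v\in\mathcal U_T$ is a plan exactly when $y(t;x,v)\in\mathcal O$ for some $t\ge T$. Thus $\{(x,v):v\in\mathcal P_x\}$ is open in $X\times\mathcal U_T$, and convergence is uniform on its compact subsets.

**Definition 2.** A continuous map $\sigma:\mathbb S^{j-1}\to\mathcal P_x\cap\mathcal U_T$ is an *essential sphere* if it has no continuous extension $\mathbb D^j\to\mathcal P_x\cap\mathcal U_{T'}$ for any $T'\ge T$. The *obstruction degree* $\kappa$ is the least $j\in\{1,\dots,n\}$ for which some $\mathcal P_x$ contains an essential $(j-1)$-sphere. If there is none, $\kappa=\infty$.

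For example, $\kappa=1$ means that two plans from some state cannot be deformed into each other, such as passing to the left and to the right of a planar obstacle.

Write $\bar\sigma(rp)=r\sigma(p)$, $0\le r\le1$, for the radial extension of a sphere of plans. Its values are safe inputs, but they need not be plans. The next lemma gives a way to show that a sphere is not essential.

**Lemma 2.** *Let $\sigma:\mathbb S^{j-1}\to\mathcal P_x\cap\mathcal U_T$ and $v:\mathbb D^j\to\mathcal U_{T'}$ be continuous, with $T'\ge T$ and $v(p)=\bar\sigma(p)$ on $[0,T]$. Suppose that $y(T';x,v(p))\in\mathcal O$ for all $p$, and that $y(t;x,v(p))\in\mathcal O$ for all $p\in\mathbb S^{j-1}$ and $t\in[T,T']$. Then $\sigma$ is not essential.*

*Proof.* Every $v(p)$ is a plan. For $p\in\mathbb S^{j-1}$ and $t\in[T,T']$, the truncation $v(p)1_{[0,t]}$ is also a plan. These truncations form a homotopy from $\sigma$ to the boundary of the disc $v$. ∎

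## 4. Unavoidable Deadlock

The lower bound requires a way to move a whole family of states into general position. Inputs that are nonsingular from every initial state go back to Coron [16] and Sontag [17]. The short proof below uses an irregular input, in the spirit of the roughness argument of [18].

Fix $\alpha>0$. Let $v^*:[0,1]\to\{0,\alpha e_1,\dots,\alpha e_m\}$ be a measurable function that takes each value on a set of positive measure in every subinterval.

**Lemma 3.** *Let Assumptions 1–3 hold, and let $\mathcal S\subset X$ be compact. There are $\eta>0$ and a continuous map $w:\mathcal S\times\mathcal B_\eta(0)\to\mathcal U_1$ such that $w(x,0)=0$ and*

$$y(1;x,v^*+w(x,e))=y(1;x,v^*)+e .$$

*Proof.* Let $A_x$ be the derivative at $v^*$ of the $C^1$ map $v\mapsto y(1;x,v)$. If $A_x$ is not onto, the adjoint equation has a nonzero row solution $\lambda(t)$ with $\lambda g(y)\equiv0$. The term $\lambda g\nabla k_0$ in that equation then vanishes, so

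$$\dot\lambda=-\lambda\Big(\nabla f+\sum_i(k_{0,i}+v_i^*)\nabla g_i\Big).$$

Suppose $\lambda Y(y)\equiv0$ for a smooth vector field $Y$. Differentiating gives

$$\lambda[f,Y]+\sum_i(k_{0,i}+v_i^*)\,\lambda[g_i,Y]=0\quad\text{almost everywhere}.$$

Every factor other than $v^*$ is continuous in time. The identity therefore holds at all times with $v^*$ replaced by any one of its $m+1$ values. It follows that $\lambda[g_i,Y]\equiv0$ and $\lambda[f,Y]\equiv0$. By induction, $\lambda$ annihilates all the fields in Assumption 3, a contradiction.

Hence $b\mapsto y(1;x,v^*+A_x^*b)$ has the invertible derivative $A_xA_x^*$ at $b=0$. The inverse function theorem, with the parameter $x$ in a compact set, gives $w$. ∎

The following theorem shows that an essential sphere forces deadlock for every continuous controller.

**Theorem 1.** *Let Assumptions 1–3 hold with $\kappa\le n$. Every continuous controller satisfies $\mathcal H^{n-\kappa}(\mathcal Z)>0$. Moreover, for each such controller there are a compact set $\mathcal S\subset X$ and a constant $C$ with the following property. If $t\ge0$ and $\xi(t;\cdot)$ is $\Lambda$-Lipschitz on $\mathcal S$ with $\Lambda\ge1$, then*

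$$\mathrm{vol}\{x\in\mathcal S:\|\xi(t;x)\|\ge\rho\}\ge C^{-1}\Lambda^{-\kappa}. \tag{3}$$

*Proof.* Choose an open ball $\mathcal N\subset\mathcal O$ about the origin such that $\xi(t;x)\in\mathcal O$ for all $x\in\mathcal N$ and $t\ge0$. Let $\sigma:\mathbb S^{\kappa-1}\to\mathcal P_{x_*}\cap\mathcal U_T$ be essential. Take $T$ to be an integer so large that $y(t;x_*,\sigma(p))\in\mathcal N$ for all $p$ and all $t\ge T$.

Starting from $x_*$, apply $\bar\sigma(p)$ on $[0,T]$ and then $v^*$ on $[T,T+1]$. Call the endpoint $\Gamma_0(p)$, where $p\in\mathbb D^\kappa$. For small $\alpha$, the trajectories with $p\in\mathbb S^{\kappa-1}$ stay in $\mathcal N$ during $[T,T+1]$.

By Lemma 3 and periodicity, there is $\eta>0$ such that every continuous map within $2\eta$ of $\Gamma_0$ can be realized as the endpoint map, by changing the input on $[T,T+1]$ continuously in $p$. For small $\eta$, the boundary trajectories still stay in $\mathcal N$ during this interval. Fix a Lipschitz map $\Gamma$ within $\eta$ of $\Gamma_0$, and put

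$$D=\Gamma(\mathbb D^\kappa),\qquad\mathcal S_0=D+\mathcal B_\eta(0),\qquad\mathcal Z_t=\{x\in X:\xi(t;x)\notin\mathcal O\}.$$

The compact set $\mathcal S_0$ consists of endpoints of safe trajectories, so it lies in $X$.

We claim that $D+e$ meets $\mathcal Z_t$ whenever $\|e\|\le\eta$ and $t\ge0$. Suppose not. Steer to $\Gamma(p)+e$, and then apply the input $u_{\Gamma(p)+e}$ for time $t$. In the coordinates of (2), this is a continuous disc of inputs. All its trajectories end in $\mathcal O$, and the boundary trajectories remain in $\mathcal O$ from time $T$ on. By Lemma 2, $\sigma$ is not essential, a contradiction.

A compact subset of $X$ that misses $\mathcal Z$ also misses $\mathcal Z_t$ for large $t$. Hence every such translate $D+e$ meets $\mathcal Z$ as well.

Now cover either $\mathcal Z\cap\mathcal S_0$ or $\mathcal Z_t\cap\mathcal S_0$ by balls $\mathcal B_{r_i}(x_i)$ with $r_i\le1$. The sets $\mathcal B_{r_i}(x_i)-D$ then cover $\mathcal B_\eta(0)$. Each has volume at most $Cr_i^{n-\kappa}$, because $D$ is covered by $Cr_i^{-\kappa}$ balls of radius $r_i$. Therefore

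$$\sum_ir_i^{n-\kappa}\ge C^{-1}, \tag{4}$$

which proves $\mathcal H^{n-\kappa}(\mathcal Z)>0$.

For (3), choose $r_0\le\min\{1,\rho\}$ so that $\mathcal S=\mathcal S_0+\mathcal B_{r_0}(0)\subset X$, and set $r=r_0/\Lambda$. By (4), a maximal $r$-separated subset of $\mathcal Z_t\cap\mathcal S_0$ has at least $C^{-1}r^{\kappa-n}$ points. The open balls of radius $r/2$ about these points are disjoint, and $\|\xi(t;\cdot)\|\ge\rho$ on each of them. ∎

**Remark 2.** Inequality (3) gives $\kappa$ a finite-time meaning. To leave only a volume $p$ of initial states short of the goal, the closed loop must amplify some differences in initial conditions by a factor of order $p^{-1/\kappa}$. For $\kappa=1$ this is analogous to metastability in digital circuits [19].

## 5. Minimal Deadlock via Dynamic Feedback

The controller in this section samples the state, rounds the sample smoothly toward a grid, and looks up a plan. The lookup table is valid on the faces of the grid of dimension below $\kappa$. A dither makes it unlikely that the rounded sample misses these faces.

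### 5.1 A Table of Plans

For a mesh $\ell>0$, let $\mathcal G_j$ be the set of points with at most $j$ coordinates outside $\ell\mathbb Z$. This is the $j$-skeleton of the cubical grid. The proof of the next lemma follows the skeleton-by-skeleton method of continuous selection theory [20, 21].

**Lemma 4.** *Let Assumptions 1 and 2 hold, let $0\le j\le n$ with $j<\kappa$, and let $\mathcal K\subset X$ be compact. For every sufficiently small $\ell$, there are an integer $T$ and a smooth function $\phi(t,q)$, compactly supported in $(0,T)\times\mathbb R^n$, such that:*

1. *$\phi(\cdot,q)\in\mathcal P_x$ whenever $x\in\mathcal K$, $q\in\mathcal G_j$ and $|x-q|_\infty\le2\ell$;*
2. *$\phi(\cdot,q)=0$ whenever $|q|_\infty\le3\ell$.*

*Proof.* Call $(D,L)$ a *chart* if $D\subset X$ is a closed ball, $L$ is a finite union of simplices in some $\mathcal U_T$, and $L\subset\mathcal P_x$ for all $x\in D$. By openness, any such polyhedron $L\subset\mathcal P_x$ forms a chart with a small ball about $x$. Let $\mathcal K'\subset X$ be a compact neighborhood of $\mathcal K$.

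*Step 1: charts.* We construct finite families of charts $\mathcal A_0,\dots,\mathcal A_j$. In each family, the interiors of the balls cover $\mathcal K'$. In $\mathcal A_0$, each $L$ is a single plan, and we include a chart $(D_0,\{0\})$ centered at the origin.

Suppose $\mathcal A_0,\dots,\mathcal A_i$ are given, with $i<j$. For $x\in\mathcal K'$, let $L_x\subset\mathcal P_x$ be the union of the polyhedra of all existing charts whose balls contain $x$, and triangulate it. The set $\mathcal P_x$ has no essential sphere of dimension at most $i$. Hence the inclusion of the $i$-skeleton of $L_x$ extends, cell by cell, to a map from its cone into $\mathcal P_x$.

By openness we can make this map piecewise linear, keeping it fixed on the skeleton. Let $L'_x$ be the union of $L_x$ and the image of the cone. By cellular approximation, every continuous map $\mathbb S^i\to L_x$ extends to a map $\mathbb D^{i+1}\to L'_x$.

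Choose a ball $D_x$ about $x$ such that $(D_x,L'_x)$ is a chart and $D_x$ misses every existing ball that does not contain $x$. A finite subcover gives $\mathcal A_{i+1}$.

*Step 2: filling the grid.* For a grid face $e$, let $e^+$ be its closed $2\ell$-neighborhood in the maximum norm. Consider the faces of dimension at most $j$ of those grid cubes that come within $2\ell$ of $\mathcal K$. For small $\ell$, each $e^+$ lies in some ball of each family.

We define a continuous input-valued map $\phi$ on these faces by induction on dimension. Each $i$-face $e$ will have a chart $(D,L)\in\mathcal A_0\cup\dots\cup\mathcal A_i$ with $e^+\subset D$ and $\phi(e)\subset L$.

If $e^+\subset D_0$, set $\phi=0$ on $e$. This is consistent, since the same rule applies to the faces of $e$. At any other vertex, use a chart from $\mathcal A_0$. For any other $(i+1)$-face, choose $(D_x,L'_x)\in\mathcal A_{i+1}$ with $e^+\subset D_x$. The balls assigned to its boundary faces meet $D_x$, so they contain $x$. Thus $\phi(\partial e)\subset L_x$, and $\phi$ extends over $e$ with values in $L'_x$. This gives property 1.

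*Step 3: smoothing.* The values of $\phi$ lie in a finite-dimensional subspace of some $\mathcal U_T$. For small $\ell$, $\phi$ vanishes on every face that meets the cube $|q|_\infty\le4\ell$. Extend $\phi$ continuously to $\mathbb R^n$, with compact support and with value zero on this cube.

The pairs $(x,\phi(q))$ in property 1 form a compact set, so that property survives uniformly small changes of $\phi$ in $\mathcal U_T$. Approximate a basis of the subspace by functions in $C_c^\infty((0,T))$, and mollify in $q$. ∎

### 5.2 The Controller

Let $\mathcal K$ be the set given by Lemma 1 for the baseline. Apply Lemma 4 with $j=\min\{\kappa-1,n\}$ and $\ell<\rho$. Choose an integer $T_1$ so large that:

- every baseline trajectory enters $\mathcal K$ within time $T_1-1$;
- $\|y(t;x,\phi(\cdot,q))\|\le\ell$ for all $t\ge T+T_1$ and all pairs $(x,q)$ in property 1 of Lemma 4.

The sampling times are $t_i=T_1+(i-1)(T+T_1)$ for $i\ge1$.

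For $0<\varepsilon\le\frac12$, let $s_\varepsilon$ be a smooth nondecreasing staircase function satisfying

$$s_\varepsilon(r+1)=s_\varepsilon(r)+1,\qquad s_\varepsilon=0\text{ on }[0,1-\varepsilon],\qquad s_\varepsilon'\le2/\varepsilon .$$

Given widths $\varepsilon_i$ and dithers $\omega_i\in[0,1]^n$, define the componentwise rounding $R_i(z)=\ell\,s_{\varepsilon_i}(z/\ell+\omega_i)$. It satisfies $|R_i(z)-z|_\infty\le3\ell/2$. Pushing points onto a skeleton and averaging over shifts is the idea behind the Federer–Fleming deformation theorem [22].

The controller has an internal state $z\in\mathbb R^n$ and is given by

$$u=k_0(x,t)+\sum_{i\ge1}\phi\big(t-t_i,R_i(z)\big),\qquad\dot z=a(t)(x-z),\qquad z(0)=0. \tag{5}$$

At most one term of the sum is nonzero at any time. The gain $a\ge0$ is smooth, has period $T+T_1$, and is supported in short intervals just before the times $t_i$.

The state $z$ stays in the convex hull of $\mathcal C$. On the support of $a$, the plant follows the baseline inside $\mathcal K$, so its speed is bounded. We can therefore make these intervals so short, and the integral of $a$ over each so large, that $|z(t_i)-x(t_i)|_\infty\le\ell/2$. None of these choices depends on the $\varepsilon_i$ or the $\omega_i$.

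### 5.3 Dimension Analysis

**Theorem 2.** *Let Assumptions 1 and 2 hold. The smooth controller (5) keeps $X$ forward invariant and makes $(x,z)=(0,0)$ locally uniformly asymptotically stable. If $\kappa=\infty$, then $\mathcal Z=\emptyset$. If $\kappa\le n$ and the $\omega_i$ are independent and uniformly distributed, then almost surely:*

1. *$\dim_H\mathcal Z\le n-\kappa$ if $\varepsilon_i\to0$, however slowly;*
2. *$\dim_H\mathcal Z\le n-\kappa+C/\log(1/\varepsilon)$ if $\varepsilon_i\equiv\varepsilon$, with $C$ independent of $\varepsilon$.*

*Proof.* Safety follows from Lemma 1. For small $z$ the sum in (5) vanishes, so $x$ follows the baseline and drives an exponentially stable linear filter. This gives local uniform asymptotic stability.

Write $x_i=x(t_i)$, $z_i=z(t_i)$ and $q_i=R_i(z_i)$. Then $x_i\in\mathcal K$ and $|x_i-q_i|_\infty\le2\ell$. Since $z$ is constant on $[t_i,t_i+T]$, the input added to the baseline on that interval is $\phi(\cdot,q_i)$.

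If $q_i\in\mathcal G_j$, this input is a plan at $x_i$. By the choice of $T_1$ and induction, all later samples satisfy $|q|_\infty\le3\ell$, and no further input is added. Hence $(x,z)\to0$. By stability and continuous dependence, the convergence is uniform for nearby initial states. When $\kappa=\infty$ we have $\mathcal G_j=\mathbb R^n$, so $\mathcal Z=\emptyset$.

Now let $\kappa\le n$, and fix a compact set $\mathcal S\subset X$. Let $\mathcal F_N$ consist of the initial states in $\mathcal S$ for which $q_1,\dots,q_N\notin\mathcal G_{\kappa-1}$. We have shown that $\mathcal Z\cap\mathcal S\subset\mathcal F_N$. For an initial state in $\mathcal F_N$ and each $i\le N$, at least $\kappa$ components of $z_i/\ell+\omega_i$ lie within $\varepsilon_i$ of an integer.

The pair $(x_{i+1},z_{i+1})$ is a fixed smooth function of $(x_i,z_i,q_i)$, and these arguments range over a fixed compact set. Hence the map $(x_i,z_i)\mapsto(x_{i+1},z_{i+1})$ has Lipschitz constant at most $C_0/\varepsilon_i$, for a fixed $C_0\ge1$. Let $C_{\mathcal S}\ge1$ be a Lipschitz constant of $x(0)\mapsto(x_1,z_1)$ on $\mathcal S$, and set

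$$r_N=\frac{\ell}{C_{\mathcal S}}\prod_{i=1}^N\frac{\varepsilon_i}{C_0}.$$

Initial states in $\mathcal S$ at distance at most $r_N$ then have samples $z_i$ at distance at most $\ell\varepsilon_i$, for every $i\le N$.

Choose a deterministic $r_N$-net of $\mathcal S$ with at most $Cr_N^{-n}$ points. Mark a net point if, for every $i\le N$, at least $\kappa$ components of its vector $z_i/\ell+\omega_i$ lie within $2\varepsilon_i$ of an integer. The balls of radius $r_N$ about the marked points cover $\mathcal F_N$.

For a fixed initial state, $z_i$ depends only on $\omega_1,\dots,\omega_{i-1}$. Successive conditioning shows that each net point is marked with probability at most $\prod_{i\le N}\binom n\kappa(4\varepsilon_i)^\kappa$. The expected number of marked points is therefore at most $Cr_N^{\kappa-n}C_1^N$, where $C_1=\binom n\kappa(4C_0)^\kappa$.

By Markov's inequality and the Borel–Cantelli lemma, almost surely, for all large $N$,

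$$\mathcal F_N\text{ is covered by at most }(2C_1)^Nr_N^{\kappa-n}\text{ balls of radius }r_N. \tag{6}$$

Consequently,

$$\dim_H(\mathcal Z\cap\mathcal S)\le n-\kappa+\liminf_{N\to\infty}\frac{N\log(2C_1)}{\sum_{i\le N}\log(1/\varepsilon_i)}.$$

The constant $C_1$ does not depend on $\mathcal S$. Exhausting $X$ by countably many compact sets proves both claims. ∎

Combining the two theorems solves Problem 1.

**Corollary 1.** *Let Assumptions 1–3 hold. A continuous controller without deadlock exists if and only if $\kappa=\infty$. Otherwise*

$$\min\dim_H\mathcal Z=n-\kappa,$$

*where the minimum is over all continuous controllers. It is attained by a smooth time-varying feedback with $n$ internal states.*

In particular, $\kappa$ does not depend on the choice of baseline. The minimum is always an integer, so any controller whose deadlock dimension is not an integer can be improved to at most the integer below.

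**Remark 3.** The exponent in (3) is also sharp. Under (5) with $\varepsilon_i\to0$, the map $\xi(t_{N+1};\cdot)$ is $(\ell/r_N)$-Lipschitz on $\mathcal S$. Only initial states in $\mathcal F_N$ can have $\|\xi(t_{N+1};x)\|\ge\rho$, and by (6) their volume is at most $r_N^{\kappa-o(1)}$.

## 6. Static Safeguarded Policies

With its weights frozen, and up to scaling of the input, the policy of [2] has the form

$$u=-g(x)^T\nabla\hat V(x)^T+k_b(x), \tag{7}$$

where $\hat V$ is a smooth critic. We now show that such policies suffice when $\kappa=1$. Define

$$H(x,p)=\min_u\big\{p(f+gu)+\tfrac12\|u\|^2\big\}=pf-\tfrac12\|pg\|^2 .$$

The critic will be a soft minimum of quadratics. Minima of quadratics were used to construct discontinuous feedbacks in [23], and the blending is related to that of density functions in [24]. The following lemma supplies the quadratics.

**Lemma 5.** *Let Assumptions 1 and 2 hold, and suppose the linearization of (1) at the origin is stabilizable. There are quadratic polynomials $V_0,\dots,V_N$ and constants $\eta,\gamma,\bar c>0$ such that:*

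1. *$V_0$ is a positive definite quadratic form. On an ellipsoid $\mathcal E=\{V_0\le e\}\subset X$, we have $H(x,\nabla V_0)\le-\|x\|^2$ and $V_i\ge V_0+\gamma$ for $i\ge1$.*
2. *If $x\in X\setminus\mathcal E$, $V_i(x)\le\min_lV_l(x)+\gamma$ and $0<c_b\le\bar c$, then $H(x,\nabla V_i+c_b\nabla B)\le-\eta$.*

*Proof.* By stabilizability, there are $K$, $P\succ0$ and an ellipsoid $\mathcal E_0=\{x^TPx\le e_0\}\subset X$ on which

$$2x^TP(f+gKx)+\tfrac12\|Kx\|^2\le-\|x\|^2 .$$

Call a trajectory $y:[0,T]\to\mathcal C$ of (1) a *rollout* if its input is piecewise continuous and right continuous, and $y(t)\in X$ for $t>0$. If $y(0)\in\partial\mathcal C$, we also require $\dot h>0$ at $t=0$.

By Assumptions 1 and 2 and approximation of inputs, every point of $\mathcal C$ starts a rollout that ends in $\mathrm{Int}(\mathcal E_0)$. The same input works for all nearby points of $\mathcal C$. Using compactness and continuing with $u=Kx$, we obtain a constant $\bar V$ such that every point starts rollouts of energy $\int\frac12\|u\|^2\le\bar V-1$ that end arbitrarily near the origin.

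Set $V_0=\max\{1,\bar V/e_0\}\,x^TPx$. For each starting point, choose a rollout and $\nu>0$ such that

$$J(t)=V_0(y(T))+\nu(1+T-t)+\int_t^T\tfrac12\|u\|^2\,ds$$

satisfies $J(0)<\bar V$. Let $L$ be a common Lipschitz constant on $\mathcal C$ of the fields $f+gu(t)$, and put

$$\Theta_t(x)=J(t)+Ae^{2L(T-t)}\|x-y(t)\|^2,\qquad0\le t\le T.$$

Direct differentiation gives, for $t<T$ and $x\in\mathcal C$,

$$\partial_t^+\Theta_t(x)+\nabla\Theta_t(x)\big(f(x)+g(x)u(t)\big)+\tfrac12\|u(t)\|^2\le-\nu. \tag{8}$$

The inequality $\Theta_t(x)\le\bar V$ forces $\|x-y(t)\|^2\le\bar V/A$. We can therefore choose $A$ so large that it implies both of the following:

- if $x\in\partial\mathcal C$, then $\nabla h(x)(f(x)+g(x)u(t))>0$;
- if $t=T$, then $V_0(x)<\Theta_T(x)$.

Finitely many of the open sets $\{\Theta_0<\bar V\}$ cover $\mathcal C$. Let $\mathcal Q$ be the compact family consisting of $V_0$ and all the functions $\Theta_t$ of these finitely many rollouts. Then $W=\min_{V\in\mathcal Q}V<\bar V$ on $\mathcal C$.

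Suppose $V\in\mathcal Q$ attains this minimum at $x\ne0$. We claim that some $u\in\mathbb R^m$ satisfies

$$\nabla V(x)(f+gu)+\tfrac12\|u\|^2<0,\qquad\nabla h(x)(f+gu)>0\ \text{ if }x\in\partial\mathcal C. \tag{9}$$

If $V=V_0$, then $x\in\mathcal E_0$ and $u=Kx$ works. If $V=\Theta_t$, then $t<T$, and minimality gives $\partial_t^+\Theta_t(x)\ge0$. By (8), $u=u(t)$ works.

Let $2e$ be the least of the finitely many constants $\nu$. Every $\Theta_t$ is at least $2e$, so property 1 holds for any $\gamma\le e$.

The minimizing pairs $(x,V)$ with $x\in\mathcal C\setminus\mathrm{Int}(\mathcal E)$ form a compact set. Near each pair, the same $u$ satisfies the first inequality in (9) with a uniform margin, and $\nabla B(f+gu)$ is bounded above. At boundary points this bound follows from the second inequality in (9). Hence there are $\eta,\bar c>0$ and $\gamma\in(0,e]$ such that

$$H(x,\nabla V+c_b\nabla B)\le-\eta$$

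whenever $x\in X\setminus\mathcal E$, $V(x)\le W(x)+2\gamma$ and $0<c_b\le\bar c$. Finally, let $V_0,\dots,V_N$ be a finite $\gamma$-net of $\mathcal Q$ in the uniform norm on $\mathcal C$. ∎

For $\varepsilon>0$, define the soft minimum and its recentered version

$$S=-\varepsilon\log\sum_{i=0}^Ne^{-V_i/\varepsilon},\qquad\hat V(x)=S(x)-\nabla S(0)x. \tag{10}$$

The proof of the next theorem shows that a trajectory can avoid the origin only if the flow expands volume rapidly along it. The gradient form of (7) then prevents strong contraction in the remaining directions, which is what bounds the dimension.

**Theorem 3.** *Under the hypotheses of Lemma 5, fix a sufficiently small $c_b>0$. For all sufficiently small $\varepsilon$, the static policy (7), (10) keeps $X$ forward invariant, makes the origin locally exponentially stable, and satisfies*

$$\dim_H\mathcal Z\le n-1+C\sqrt\varepsilon ,$$

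*with $C$ independent of $\varepsilon$.*

*Proof.* Let $w_i=e^{-V_i/\varepsilon}/\sum_le^{-V_l/\varepsilon}$. Then

$$\nabla S=\sum_iw_i\nabla V_i,\qquad\nabla^2S=\sum_iw_i\nabla^2V_i-\frac\Sigma\varepsilon,$$

where $\Sigma=\sum_iw_i(\nabla V_i-\nabla S)^T(\nabla V_i-\nabla S)$ is positive semidefinite and bounded on $\mathcal C$, uniformly in $\varepsilon$. Put $G=gg^T$ and $U=\hat V+c_bB$. The closed-loop field is $F=f-G\nabla U^T$, with flow $\varphi_t$.

*Step 1: safety and stability.* The gradient $\nabla\hat V$ is bounded uniformly in $\varepsilon$. Lemma 1 gives safety and a set $\mathcal K$ that does not depend on $\varepsilon$.

On $\mathcal E$, property 1 of Lemma 5 shows that $S-V_0\to0$ in $C^2$ as $\varepsilon\to0$. Thus $\nabla S(0)\to0$, and $\|\nabla U-\nabla V_0\|\le(Cc_b+o(1))\|x\|$ on $\mathcal E$. Since $\nabla V_0(f-G\nabla V_0^T)\le H(x,\nabla V_0)$, we obtain $\dot V_0\le-\frac12\|x\|^2$ there for small $c_b$ and $\varepsilon$.

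Hence $\mathcal Z_0=\mathcal Z\cap\mathcal K$ is compact, forward invariant and disjoint from $\mathcal E$. The flow maps $\mathcal Z$ into $\mathcal Z_0$ in a fixed time and is a diffeomorphism onto its image. It therefore suffices to bound $\dim_H\mathcal Z_0$.

*Step 2: volume expansion.* Because $H$ is quadratic in $p$,

$$H(x,\nabla S+c_b\nabla B)=\sum_iw_iH(x,\nabla V_i+c_b\nabla B)+\tfrac12\mathrm{tr}(G\Sigma).$$

The indices not covered by property 2 of Lemma 5 have $w_i\le e^{-\gamma/\varepsilon}$. For small $\varepsilon$, it follows that on $\mathcal K\setminus\mathcal E$

$$\dot U\le H(x,\nabla U)\le-\tfrac12\eta+\tfrac12\mathrm{tr}(G\Sigma).$$

The function $U$ is uniformly bounded on $\mathcal K$. Every trajectory in $\mathcal Z_0$ therefore satisfies

$$I(t):=\frac1\varepsilon\int_0^t\mathrm{tr}(G\Sigma)\,ds\ge\frac{\eta t-C}{\varepsilon}. \tag{11}$$

On $\mathcal K$ we have $\nabla F=G\Sigma/\varepsilon+O(1)$. Liouville's formula gives

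$$\log\det\nabla\varphi_t\ge I(t)-Ct. \tag{12}$$

*Step 3: the largest stretching rate.* Let $M=G+\sqrt\varepsilon I_n$, and measure tangent vectors by $\|v\|_M^2=v^TM^{-1}v$. Write $v=M^{1/2}b$. Since $G$ commutes with $M$ and $\|GM^{-1}\|\le1$,

$$v^TM^{-1}G\Sigma v=b^T(GM^{-1})(M^{1/2}\Sigma M^{1/2})b\le\mathrm{tr}(M\Sigma)\|v\|_M^2 .$$

Here $\mathrm{tr}(M\Sigma)\le\mathrm{tr}(G\Sigma)+C\sqrt\varepsilon$. The field $F$, and hence $\dot M$, is uniformly bounded on $\mathcal K$, and $\|M^{-1}\|\le\varepsilon^{-1/2}$. Along $\dot v=\nabla F\,v$, the bounded part of $\nabla F$ and the variation of $M$ therefore contribute at most $C/\sqrt\varepsilon$ to the derivative of $\log\|v\|_M$. Integrating and returning to the Euclidean norm gives

$$\log\|\nabla\varphi_t\|\le I(t)+Ct/\sqrt\varepsilon+C_\varepsilon, \tag{13}$$

where $C_\varepsilon$ does not depend on $t$. For $\delta\in(0,1)$, inequalities (11)–(13) yield

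$$\log\frac{\|\nabla\varphi_t\|^{1-\delta}}{\det\nabla\varphi_t}\le-\Big(\frac{\delta\eta}{\varepsilon}-\frac C{\sqrt\varepsilon}\Big)t+C_\varepsilon\qquad\text{on }\mathcal Z_0. \tag{14}$$

Take $\delta=2C\sqrt\varepsilon/\eta$, so that the right side tends to $-\infty$ as $t\to\infty$.

*Step 4: covering.* We apply the argument of Douady and Oesterlé [25] to $\psi=\varphi_t^{-1}$. This map is smooth near the compact set $Y=\varphi_t(\mathcal Z_0)\subset\mathcal Z_0$, and $\psi(Y)=\mathcal Z_0$. Let $\alpha_1\ge\dots\ge\alpha_n$ be the singular values of $\nabla\psi$, and let $s=n-1+\delta$. The ratio in (14) equals $\alpha_1\cdots\alpha_{n-1}\alpha_n^\delta$.

For fixed $t$ there is $r_0>0$ such that $\psi$ maps any subset of $Y$ of diameter $r\le r_0$ into a box with sides $4\alpha_ir$, with the $\alpha_i$ evaluated at a point of the subset. This box is covered by at most $2^n\prod_i(\alpha_i/\alpha_n)$ cubes of side $4\alpha_nr$. The $s$th powers of their diameters sum to at most $C_n\alpha_1\cdots\alpha_{n-1}\alpha_n^\delta r^s$, where $C_n$ depends only on $n$.

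By (14), we can fix $t$ so that this sum is at most $r^s/2$. Each cube then has diameter below $r_0$. Writing $\mathcal H^s_{r_0}$ for the Hausdorff premeasure at scale $r_0$, we obtain

$$\mathcal H^s_{r_0}(\mathcal Z_0)\le\tfrac12\mathcal H^s_{r_0}(Y)\le\tfrac12\mathcal H^s_{r_0}(\mathcal Z_0)<\infty .$$

Thus $\mathcal H^s_{r_0}(\mathcal Z_0)=0$, and $\dim_H\mathcal Z_0\le s$. ∎

## 7. Examples

**Collision avoidance.** Let $\kappa_X$ be the least $j\ge1$ with $\pi_j(X)\ne0$, or $\infty$ if there is none. By the Hurewicz theorem, a finite $\kappa_X$ is at most $n$. For driftless systems, $\kappa$ depends only on the safe set. This agrees with the known topology of horizontal path spaces [15], and we include a direct proof.

**Proposition 1.** *Under Assumptions 1 and 2, $\kappa\le\kappa_X$. If also $f=0$ and Assumption 3 holds, then $\kappa=\kappa_X$.*

*Proof.* Let $j\le n$ with $j<\kappa$. Any $j$-sphere in $X$ can be deformed, within a compact neighborhood $\mathcal K$, into the $j$-skeleton of a fine grid. By Lemma 4, the maps $q\mapsto y(t;q,\phi(\cdot,q))$ then deform it into $\mathcal O$. Hence $\pi_j(X)=0$.

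Conversely, suppose that $f=0$ and $\pi_j(X)=0$, and let $\sigma$ be a $(j-1)$-sphere of plans at $x$. For large $T$, the disc $p\mapsto y(T;x,\bar\sigma(p))$ has its boundary in $\mathcal B_\rho(0)$. It can be deformed into $\mathcal B_\rho(0)$ by a homotopy in $X$ that fixes the boundary.

The proof of Lemma 3 also applies to (1) in open loop, on a compact subset of $X$ and with $\alpha$ small. Since $f=0$, applying $-v^*(1-t)$ and then $v^*(t)$ returns every state to its starting point. Perturbing the second input realizes every sufficiently small displacement, continuously in the data and with excursions smaller than $\rho$. We can thus follow the homotopy in finitely many steps, while the boundary trajectories stay in $\mathcal O$. By Lemma 2, $\sigma$ is not essential. ∎

Consider the single integrator of [2], confined to a large disc that contains the circular obstacle. Here $\kappa=1$. Every continuous controller has a deadlock set of positive length, whatever its learning law, and the static policies of Theorem 3 come arbitrarily close to dimension one. Learning can free a particular initial state, as observed in [2], but it cannot reduce the dimension below one. For a spherical obstacle in $\mathbb R^n$ we have $\kappa=n-1$, so the least dimension is again one.

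Static feedback does not always match Corollary 1. Take $\dot x=u$ on a Mazur manifold $\mathcal C\subset\mathbb R^4$, which is contractible but whose interior is not homeomorphic to $\mathbb R^4$ [26]. Then $\kappa=\infty$, and (5) has no deadlock. Every smooth static feedback has some, because its region of attraction is homeomorphic to $\mathbb R^4$ [3].

**A nonlinear system on a ball.** The last result shows that the drift alone can force deadlock. It also shows that the excess dimension in Theorem 2(2) and Theorem 3 cannot be removed.

**Proposition 2.** *There are a system on a ball $\mathcal C\subset\mathbb R^3$ satisfying the hypotheses of Theorem 3, and a compact set $\mathcal M\subset X$, with the following properties. Every continuous controller has $\dim_H\mathcal Z\ge2$. If, for some $C,L>0$,*

$$\|\xi(t;x)-\xi(t;x')\|\le Ce^{Lt}\|x-x'\| \tag{15}$$

*holds for all pairs of trajectories that remain in $\mathcal M$, then $\dim_H\mathcal Z\ge2+\frac{\log2}{2L}$.*

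*Proof.* We use a suspended horseshoe. Let $f=e_3$ near the box $[-3,3]^2\times[1,2]$. On the top face, take the two strips $|x_1\mp1|\le\frac12$. Let the flow of $f$ carry them in unit time to the bottom face, by the maps

$$(x_1,x_2)\mapsto\big(6(x_1\mp1),\ x_2/6\pm1\big).$$

The strips travel through disjoint closed tubes that avoid the origin and meet the box only at their ends. Let $\mathcal M$ be the union of the box and the tubes. It is a handlebody, so its complement is connected. Extend $f$ smoothly with $f(0)=0$, and let $\mathcal C$ be a large ball.

Set $g=[\,a_1I_3\ \ a_2e_1\,]$ with smooth $a_1,a_2\ge0$. Here $a_1$ is positive exactly outside $\mathcal M$, and $a_2$ is positive exactly on $(-2,2)^2\times(1,2)$. The system is fully actuated outside $\mathcal M$. To verify the hypotheses, it remains to show that every state can leave $\mathcal M$.

With zero input, a state in $\mathcal M$ either leaves or reaches the bottom face with $|x_2|\le\frac32$. If $|x_1|<2$ at that time, steer $x_1$ to zero inside the box. Otherwise $x_1$ stays constant. In both cases the state exits through the top face outside the strips.

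Now fix a continuous controller and a segment $[-3,3]\times\{(x_2,x_3)\}$ in the box. Its points reach the top face simultaneously. Their first coordinates vary continuously along the segment, with end values $-3$ and $3$. Hence there are two closed subsegments whose images lie in, and fully cross, the two strips. After passing through the tubes, each image again runs from $x_1=-3$ to $x_1=3$.

Repeating this argument gives nested subsegments. For each sequence in $\{+,-\}^{\mathbb N}$, we obtain a point of the segment that stays in $\mathcal M$ and visits the strips in that order. Every such segment therefore meets $\mathcal Z$, and $\dim_H\mathcal Z\ge2$.

If two sequences differ within their first $i$ entries, the corresponding trajectories are at distance at least one at some time $t\le2i$. Under (15), their initial points are at distance at least $C^{-1}e^{-2Li}$. Put $s=\log2/(2L)$. The sequences whose points lie in a given set of diameter $r$ are then contained in a cylinder of fair coin-tossing measure at most $Cr^s$. Hence $\mathcal Z$ meets every segment in a set of $\mathcal H^s$ measure at least $C^{-1}$.

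The slicing inequality [27, Thm. 7.7] states that $\int^*\mathcal H^s(\mathcal Z\cap\pi^{-1}(p))\,dp\le C\mathcal H^{2+s}(\mathcal Z)$ for the projection $\pi(x)=(x_2,x_3)$. It follows that $\mathcal H^{2+s}(\mathcal Z)>0$. ∎

By Theorem 2, this system has $\kappa=1$ although its safe set is convex, and its least deadlock dimension is exactly two. Condition (15) holds for every locally Lipschitz static feedback, and for (5) with constant $\varepsilon_i$. Such controllers approach the minimum but never attain it.

## 8. Conclusions

We determined the least dimension of the deadlock set for continuous safe stabilization of strongly accessible control affine systems. It is the integer $n-\kappa$ given by the topology of the safe trajectories from single states, and the same $\kappa$ governs the trade-off between sensitivity and the volume of delayed states. Smooth dynamic feedback attains the minimum. Static safeguarded gradient policies approach it when $\kappa=1$ and the linearization is stabilizable.

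The lower bound applies whether or not the controller knows the dynamics. The constructions use the model, assume unconstrained inputs, and come with no bound on the size of the table or the critic. Open problems include learning these objects from data, computing $\kappa$ for broad classes of systems with drift, and finding the least dimension achievable by static feedback when $\kappa\ge2$.
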